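\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Why is the Lorenz System Discoverable?\\ A Proof by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shumaylov, Zaika, Scholl, Kutyniok, Horesh and Sch\"onlieb showed that a single
trajectory determines the classical Lorenz system among all real analytic vector
fields. Their argument rests on Tucker's computer-assisted construction of the Lorenz
attractor and on a theorem that its Hausdorff dimension exceeds two. We give a proof
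that needs neither. Apart from two textbook theorems about equilibria, it consists of
two short calculations and a count of the extrema of one coordinate. The conclusion is
also stronger: \emph{with the possible exception of five orbits, every trajectory whose
closure contains the origin determines the system}.
\end{abstract}

\section{Introduction}

Equations can be recovered from a trajectory only if no other admissible equations
produce the same trajectory. Shumaylov et al.\ \cite{SZ} call this property
\emph{discoverability}. Their headline theorem \cite[Corollary 4.3]{SZ} is that it
holds, in the class of all real analytic vector fields on $\R^3$, for the system of
Lorenz \cite{Lo},
\begin{equation}\label{eq:lorenz}
\dot x=10(y-x),\qquad \dot y=28x-y-xz,\qquad \dot z=xy-\tfrac83z .
\end{equation}
They observe that a nonzero analytic function cannot vanish on a set of Hausdorff
dimension greater than two. The difficulty then sits in two quoted results. Geometric
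Lorenz attractors have dimension greater than two \cite{MPR}, and \eqref{eq:lorenz} has
such an attractor. The latter is Tucker's computer-assisted solution of Smale's
fourteenth problem \cite{Tu}.

In this article we remove both inputs, by working with the stable manifold $W^s$ of the
origin in place of the attractor. The proof has two steps.
\begin{enumerate}
\item An analytic function that vanishes on a typical trajectory in $W^s$ vanishes on
all of $W^s$, because the two stable eigenvalues have irrational ratio.
\item An analytic function that vanishes on $W^s$ vanishes everywhere, because many line
segments meet $W^s$ infinitely often.
\end{enumerate}
This already proves discoverability. A compactness argument extends it to the
trajectories that accumulate on the whole attractor, which are the ones used in
\cite{SZ}.

\subsection{Historical Context}

The second step adapts the shooting method of Hastings and Troy \cite{HT}. They move the
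initial point along a segment that lies in the plane $x=y$ and ends at an equilibrium,
and they count the sign changes of $\dot x$. They obtain complicated solutions under two
hypotheses, one on the unstable manifold of the origin and one on double zeros of
$\dot x$. These were later verified by computer, at parameters other than the classical
ones \cite{HHTZ}. Discoverability asks for less than symbolic dynamics. The counterparts
of the two hypotheses that it requires are Lemmas~\ref{lem:cross} and~\ref{lem:simple},
and both follow from explicit polynomial identities. Further credits are given in
Appendix~\ref{app:related}.

\section{Minimal Mathematical Background}

Write $F$ for the vector field \eqref{eq:lorenz} and $\phi^t$ for its flow. The
derivative of $\frac12\big(x^2+y^2+(z-38)^2\big)$ along solutions is
$-10x^2-y^2-\frac83z(z-38)$, which grows at most quadratically and is negative outside a
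bounded set. So solutions exist for all time and are bounded in forward time. The flow
is analytic in time and in the initial point. A \emph{trajectory} is a set
$\gamma=\{\phi^t(u):t\ge0\}$, and its \emph{orbit} includes negative times as well. Its
$\omega$-limit set $\lim_\omega\gamma$ is nonempty, compact and invariant in both time
directions.

We quote two classical local theorems; see for instance \cite[\S5 and \S7]{IY}.

\begin{theorem*}[Stable manifold]
Let $e$ be a hyperbolic equilibrium of an analytic flow. The points that tend to $e$ as
$t\to+\infty$ (resp.\ $-\infty$) form an immersed analytic manifold, tangent at $e$ to
the stable (resp.\ unstable) eigenspace. There is a closed ball centred at $e$ such that
every forward (resp.\ backward) half-orbit contained in it tends to $e$.
\end{theorem*}

\begin{theorem*}[Poincar\'e]
Near an equilibrium whose eigenvalues are negative and have irrational ratio, a planar
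analytic vector field is analytically conjugate to its linear part.
\end{theorem*}

\paragraph{Equilibria.} The eigenvalues at the origin are $\lambda,-\mu_1,-\mu_2$, where
$\mu_1=\frac83$ and $\lambda,-\mu_2=\frac12(-11\pm\sqrt{1201})$ are the roots of
\[
P(p)=p^2+11p-270 .
\]
Thus $\lambda>11$, $\mu_2>\mu_1$, and $\mu_2/\mu_1$ is irrational. Let $W^s$ be the
stable manifold of the origin, and let $B$ be the ball given there by the first theorem.

The only equilibrium with $x>0$ is $C=(\sqrt{72},\sqrt{72},27)$. Its characteristic
polynomial $X^3+\frac{41}3X^2+\frac{304}3X+1440$ has positive derivative and is positive
at $-\frac{41}3$, the sum of the roots. Hence $C$ has one negative eigenvalue and two
non-real eigenvalues with positive real part.

\paragraph{Variables.} Put
\[
s=\tfrac12x^2,\qquad v=10z-s,\qquad w=10z-270,\qquad p=\dot x/x\quad(\text{for }x\neq0).
\]
Eliminating $y$ from \eqref{eq:lorenz} gives
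\begin{equation}\label{eq:osc}
\ddot x+11\dot x+wx=0,\qquad \dot v=\tfrac{52}3s-\tfrac83v .
\end{equation}
So on every orbit off the $z$-axis, all zeros of $x$ are simple and $e^{8t/3}v$ is
strictly increasing. Where $x\ne0$,
\begin{equation}\label{eq:riccati}
\dot s=2ps,\qquad \dot p=-p^2-11p-w=-P(p)-s-v .
\end{equation}

\section{Discoverability}

\begin{definition*}
An analytic vector field is \emph{analytically discoverable from} a trajectory $\gamma$
if no other analytic vector field has the same parametrized curve as a solution. It is
\emph{analytically discoverable} if this holds for some $\gamma$. A \emph{set of
uniqueness} is a set on which no nonzero globally defined real analytic function
vanishes identically.
\end{definition*}

If two fields share the solution $\gamma$, the components of their difference vanish on
$\gamma$. A field is therefore discoverable from any trajectory that is a set of
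uniqueness. This reduction is due to Scholl et al.\ \cite{SBBK}.

By Poincar\'e's theorem, $W^s$ has analytic coordinates $(\xi_1,\xi_2)$ near the origin
in which $\dot\xi_i=-\mu_i\xi_i$. Call the five orbits with $\xi_1\xi_2=0$, and the
trajectories in them, \emph{exceptional}.

\begin{lemma}\label{lem:node}
\textup{(a)} An analytic function $g$ on $\R^3$ that vanishes on a non-exceptional
trajectory in $W^s$ vanishes on $W^s$.
\textup{(b)} The four exceptional orbits other than the origin are unbounded.
\end{lemma}

\begin{proof}
(a) Expand $g|_{W^s}=\sum c_{jk}\xi_1^j\xi_2^k$. Starting from a point of the trajectory
close to the origin, we get an absolutely convergent series
\[
\sum_{j,k\geq0} c_{jk}\,\xi_1^j\xi_2^k\,e^{-(j\mu_1+k\mu_2)t}=0\qquad(t\ge0),
\qquad \xi_1\xi_2\neq0 .
\]
The numbers $j\mu_1+k\mu_2$ are distinct. If some $c_{jk}$ were nonzero, the most slowly
decaying nonzero term would dominate the sum as $t\to\infty$. So $g$ vanishes on a
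neighbourhood of the origin in $W^s$. For every $u\in W^s$ the analytic function
$t\mapsto g(\phi^t(u))$ then vanishes for large $t$, and hence at $t=0$.

(b) The two halves of the $z$-axis are unbounded orbits in $W^s$. They are exceptional,
by (a) applied to $x^2+y^2$, and they decay at rate $\mu_1$. The remaining two orbits
decay at rate $\mu_2>\frac83$. On them $e^{8t/3}v$ increases strictly to $0$, so
$v(0)<0$ and $v(t)\le v(0)e^{-8t/3}\to-\infty$ as $t\to-\infty$.
\end{proof}

\section{Main Results}

The global information that we need is the following statement, proved in
Section~\ref{sec:manifold}.

\begin{proposition}\label{prop:manifold}
The stable manifold $W^s$ is a set of uniqueness.
\end{proposition}

\begin{theorem}\label{thm:main}
Every non-exceptional trajectory $\gamma$ of \eqref{eq:lorenz} whose closure contains
the origin is a set of uniqueness.
\end{theorem}

\begin{proof}
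If $\gamma\subset W^s$, combine Lemma~\ref{lem:node}(a) with
Proposition~\ref{prop:manifold}.

Otherwise $\gamma$ is outside $B$ at arbitrarily late times, while $\gamma(T_n)\to0$ for
some $T_n\to\infty$. For large $n$ let $t_n$ be the last time before $T_n$ at which
$\gamma$ lies on $\partial B$. Then $t_n\to\infty$. Also $T_n-t_n\to\infty$, since no
point of $\partial B$ reaches the origin in finite time. A limit point $q\in\partial B$
of $\gamma(t_n)$ therefore belongs to $\lim_\omega\gamma$, and its trajectory stays in
$B$. So $q\in W^s\setminus\{0\}$. The orbit of $q$ lies in the compact set
$\lim_\omega\gamma$, so it is not exceptional by Lemma~\ref{lem:node}(b). By the first
case it is a set of uniqueness. It is contained in $\overline\gamma$, so $\gamma$ is one
too.
\end{proof}

\begin{corollary}\label{cor:lorenz}
The system \eqref{eq:lorenz} is analytically discoverable. Moreover, if
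$\Lambda\neq\{0\}$ is any set containing the origin, such as the Lorenz attractor, then
it is discoverable from every trajectory with $\lim_\omega\gamma=\Lambda$.
\end{corollary}

\begin{proof}
For the first claim, take any non-exceptional trajectory in $W^s$. For the second, note
that exceptional trajectories have $\omega$-limit set $\{0\}$.
\end{proof}

\section{On the Stable Manifold}\label{sec:manifold}

\subsection{The unstable manifold crosses the plane $x=0$}

\begin{lemma}\label{lem:cross}
The coordinate $x$ changes sign on each branch of the unstable manifold of the origin.
Consequently, the origin has an open neighbourhood $V$ such that every trajectory
starting in $V$ lies in $W^s$ or meets the plane $x=0$.
\end{lemma}

\begin{proof}
By the symmetry $(x,y,z)\mapsto(-x,-y,z)$, it suffices to treat the branch that leaves
the origin with $x>0$. Zeros of $x$ are simple, so suppose for a contradiction that
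$x>0$ for all $t$. Write $P=P(p)$ and set
\[
G=4P+2s+3v,\qquad H=30s-(2p+19)v .
\]
By \eqref{eq:riccati},
\begin{equation}\label{eq:pdot}
-\dot p=\tfrac14(G+2s+v)=\tfrac13(G+s-P).
\end{equation}
The first form gives
\begin{equation}\label{eq:Gdot}
\dot G=-(2p+11)(G+2s+v)+4ps+52s-8v=H-(2p+11)G ,
\end{equation}
that is, $\frac{d}{dt}(e^{11t}sG)=e^{11t}sH$. The second form gives
\[
\dot H=\tfrac23v(G+s-P)+\tfrac{76}3(p-13)s+\tfrac83(2p+19)v .
\]
At a zero of $H$ we substitute $s=(2p+19)v/30$ in the middle term and obtain
\begin{equation}\label{eq:Hdot}
\dot H=\tfrac23v(G+s)+\tfrac2{45}v\,(23p^2-178p+497).
\end{equation}
The last quadratic is positive, because $89^2<23\cdot497$.

As $t\to-\infty$ we have $s,v\to0$ and $p\to\lambda$. Since $e^{8t/3}v$ increases, $v>0$
for all $t$. L'H\^opital's rule for $e^{8t/3}v/(e^{8t/3}s)$ gives
$v/s\to26/(3\lambda+4)$, and so
\[
H/s\to(38\lambda-374)/(3\lambda+4)>0 .
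\]
Thus $H>0$ near $t=-\infty$. As long as $H>0$, the function $e^{11t}sG$ increases from
its limit $0$ at $-\infty$. At a first zero of $H$ we would therefore have $G>0$, and
$\dot H>0$ by \eqref{eq:Hdot}, which is impossible. So $G,H>0$ for all $t$.

By \eqref{eq:pdot}, $p$ decreases strictly from $\lambda$ and satisfies $\dot p<P/3$.
As $P<0$ on $[-\frac{11}2,\lambda)$, the function $p$ drops below $-\frac{11}2$. From
then on $G$ increases by \eqref{eq:Gdot}, so $\dot p<-G/4$ forces $p\to-\infty$. But
$\dot p<-P(p)$, so $p$ blows up in finite time. This contradicts $x>0$.

If there were no neighbourhood $V$, there would be points $u_n\to0$ outside $W^s$ whose
trajectories avoid $x=0$. They first reach $\partial B$ at times tending to infinity. A
limit point $q$ of these first hits has its backward half-orbit in $B$, so it lies on a
branch of the unstable manifold. Since $x$ changes sign on the orbit of $q$, it does so
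on the trajectory of some $u_n$ by continuous dependence, a contradiction.
\end{proof}

\subsection{The extrema of $x$ are nondegenerate}

We shoot from the convex planar region
\[
\Sigma=\{x=y>0,\ x^2/20<z<27\}=\{x>0,\ \dot x=0,\ v>0,\ w<0\}.
\]
Its boundary contains both $0$ and $C$. The flow is transverse to $\Sigma$, because
$\ddot x=-wx>0$ there. For a solution starting at $a\in\Sigma$, let
$\tau(a)\in(0,\infty]$ be the first positive zero of $x$, with $\tau(a)=\infty$ if there
is none.

\begin{lemma}\label{lem:simple}
For $a\in\Sigma$, all zeros of $\dot x$ in $[0,\tau(a))$ are simple.
\end{lemma}

\begin{proof}
Note that $v>0$ for $t\geq0$. Put $\delta=\dot v$ and
\[
Q=\tfrac12w^2+p\delta+p^2s .
\]
From \eqref{eq:riccati} and the relations $\dot w=2ps+\delta$ and
$\dot\delta=\frac{104}3ps-\frac83\delta$ we find
\begin{equation}\label{eq:Qdot}
\dot Q=-p\delta\,\big(p+\tfrac{41}3\big)+\tfrac{38}3p^2s .
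\end{equation}

The zero of $\dot x$ at $t=0$ is simple, and all its zeros are isolated by analyticity.
Suppose $t_1\in(0,\tau(a))$ is a multiple zero. Let $t_0\geq0$ be the preceding zero,
and let $\epsilon=\pm1$ be the sign of $p$ on $(t_0,t_1)$. At $t_1$ we have
$p=\dot p=0$, hence $w=0$ and $\ddot p=-\delta$. Taylor's formula then gives
$\epsilon\delta(t_1)\le0$. The equation for $\dot\delta$ shows that
$\epsilon e^{8t/3}\delta$ increases strictly on $(t_0,t_1)$. Therefore $p\delta<0$ on
this interval.

If $p>0$ there, then $\dot Q>0$ by \eqref{eq:Qdot}. If $p<0$ there, then $p>-23$, since
otherwise $\dot p<-P(p)<0$ would keep $p$ from returning to $0$. Also
$0<\delta<\frac{52}3s$, so $\frac{38}3s>\frac12\delta$ and
\[
\dot Q>-p\delta\,\big(\tfrac p2+\tfrac{41}3\big)>0 .
\]
In both cases $0=Q(t_1)>Q(t_0)=\frac12w(t_0)^2$, a contradiction.
\end{proof}

\subsection{Counting the extrema}

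\begin{lemma}\label{lem:shoot}
Let $a_0\in\Sigma\cap V$, and suppose that the half-open segment
$I=[a_0,C)\subset\Sigma$ misses the stable manifold of $C$. Then $I\cap W^s$ is
infinite.
\end{lemma}

\begin{proof}
For $a\in I$ let $N(a)\le\infty$ be the number of zeros of $\dot x$ in $(0,\tau(a))$.
These zeros are simple, so any finite number of them persist under perturbation. Hence
$N$ is lower semicontinuous. It has three further properties.

\emph{(i) If $\tau(a)<\infty$, then $N$ is finite and constant near $a$.} Indeed
$\dot x\ne0$ at time $\tau(a)$, so $\tau$ is continuous at $a$. All zeros of $\dot x$ in
$[0,\tau(a)]$ are simple, and the one at $t=0$ stays there when $a$ moves in $\Sigma$.

\emph{(ii) $N(a)<\infty$ if and only if $\tau(a)<\infty$ or $a\in W^s$.} By (i) we may
assume $\tau(a)=\infty$. If $a\in W^s$, then eventually $w<0$. From then on $\ddot x>0$
at every zero of $\dot x$, so there is at most one more zero. Conversely, if
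$N(a)<\infty$, then $x$ is eventually monotone and tends to some $c\ge0$. On the
$\omega$-limit set we then have $x=y=c$ and $\dot z=c^2-\frac83z$. The only solution of
this equation bounded on $\R$ is constant, so the trajectory tends to an equilibrium.
It is not $C$ by hypothesis, so it is the origin.

\emph{(iii) $N(a)\to\infty$ as $a\to C$.} Let $a=C+\varepsilon(a_0-C)$ with
$\varepsilon\downarrow0$. Locally uniformly in $t$, we have $x\to\sqrt{72}$ and
$\dot x/\varepsilon\to\eta$, where $\eta$ is the derivative of the first component of
$e^{tDF(C)}(a_0-C)$. Here $\eta(0)=0$, and linearizing \eqref{eq:osc} gives
$\dot\eta(0)=-\sqrt{72}\,w(a_0)\neq0$. So $\eta$ is not a multiple of the real decaying
mode. It contains a growing oscillation and changes sign infinitely often, which proves
(iii).

By (ii) and Lemma~\ref{lem:cross}, $N(a)<\infty$ whenever the trajectory of $a$ meets
$V$. This holds at $a_0$ and near every point of $I\cap W^s$. Together with (i) and
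(ii), it shows that $\{N<\infty\}$ is open in $I$. Let $[a_0,b)$ be its component
containing $a_0$.

Suppose $I\cap W^s$ were finite. By (i) and (ii), $N$ is locally constant on $[a_0,b)$
outside this finite set, so it is bounded on $[a_0,b)$. Then $b\ne C$ by (iii), and
$N(b)<\infty$ by lower semicontinuity. This contradicts the definition of $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:manifold}]
Let $g$ be analytic on $\R^3$ and vanish on $W^s$. For $a_0$ as in
Lemma~\ref{lem:shoot}, $g$ has infinitely many zeros on the compact segment $[a_0,C]$,
so $g(a_0)=0$ by the identity theorem. The stable manifold of $C$ consists of $C$ and
two orbits, so by transversality it meets $\Sigma$ in a countable set. The hypothesis of
Lemma~\ref{lem:shoot} thus excludes only countably many lines through $C$, and by
continuity $g=0$ on $\Sigma\cap V$.

The same reasoning applies to $g\circ\phi^t$ for each $t$. So $g$ vanishes on
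$\bigcup_t\phi^t(\Sigma\cap V)$, which is nonempty and, by transversality, open in
$\R^3$. Hence $g=0$.
\end{proof}

\section{Discussion}

\paragraph{What has been removed:} The proof uses no numerical integration, geometric
model, invariant foliation, Cantor set or Hausdorff dimension. It does not use the
existence of a strange attractor either. The Lorenz attractor appears only as an example
of a set $\Lambda$ in Corollary~\ref{cor:lorenz}, where all that matters is that it
contains the origin and some other point. The quantitative work is done by the
identities \eqref{eq:Gdot}, \eqref{eq:Hdot} and \eqref{eq:Qdot}.

\paragraph{Scope:} Theorem~\ref{thm:main} covers trajectories that converge to the
origin, about which a criterion on the size of the $\omega$-limit set says nothing. On
the other hand, our calculations are specific to \eqref{eq:lorenz}. For other systems
the dimension criterion of \cite{SZ} remains useful, and Appendix~\ref{app:dimension}
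gives a short proof of it. We do not revisit the results of \cite{SZ} on continuous
fields, cofactors, conservation laws or noise, on which the Lorenz theorem does not
depend.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Identifiability.} The only earlier proof of analytic discoverability of
\eqref{eq:lorenz} known to us is that of \cite{SZ}. The same paper notes, for a planar
spiral, that a convergent trajectory can be a set of uniqueness because it meets lines
infinitely often \cite[Example 4.4]{SZ}. We use the identity theorem in the same way.
Boull\'e et al.\ \cite{BHOT} study recovery from a single experiment when the system is
a linear combination of known analytic terms.

\paragraph{The Lorenz equations.} The plane $x=y$, the count $N$, its growth near $C$
and the function $z-x^2/20=v/10$ all appear in \cite{HT}. Analytic estimates of the
unstable manifold, aimed at homoclinic orbits, are found in \cite{Be,HT,Ch,Le}. The
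crossing in Lemma~\ref{lem:cross} is a well-known feature of the system; our
contribution there is the short proof by the pair $G,H$. Proofs of chaos at the
classical parameters are computer assisted, and \cite{MSW} gives a recent account of
them.

\paragraph{Classical devices.} The function $Q$ is modelled on the quadratic identities
that control double zeros of solutions of third-order linear equations, as in \cite{Ha}.
The extraction of the point $q$ in Theorem~\ref{thm:main} is the argument of the
Butler--McGehee lemma; see \cite{FW}.

\section{The Dimension Criterion}\label{app:dimension}

The following contains \cite[Proposition 4.2]{SZ} and is not used above. Part (a) is
proved as in \cite{SZ,Mi}. For part (b), division by one coordinate replaces the
argument of \cite{SZ} with prime ideals and irreducible factors.

\begin{proposition}
Consider an analytic vector field on $\R^d$, $d\geq2$, a set $\Lambda\subset\R^d$, and
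the trajectories $\gamma$ with $\Lambda\subset\overline\gamma$.
\textup{(a)} If $\dim_H\Lambda>d-1$, all of them are sets of uniqueness.
\textup{(b)} If $\dim_H\Lambda>d-2$, those that are not sets of uniqueness lie in a
single set of Lebesgue measure zero.
\end{proposition}

\begin{proof}
A nonzero analytic function $f$ on a connected open subset of $\R^n$ has finite order at
every point. Its zero set is therefore covered by the countably many hypersurfaces
$\{h=0,\ \nabla h\neq0\}$ with $h=\partial^\alpha f$, and has dimension at most $n-1$.
This gives (a).

For (b), we may assume that some nonzero analytic $f$ on $\R^d$ vanishes on $\Lambda$.
By the same covering, there are a derivative $h$ of $f$ and an analytic coordinate cube
$U$, with $h$ as a coordinate, such that $M=U\cap\{h=0\}$ satisfies
$\dim_H(\Lambda\cap M)>d-2$. Let $g\ne0$ be analytic and vanish on $\gamma$. On $U$
write $g=h^kr$, with $k\geq0$, $r$ analytic and $r|_M\not\equiv0$. The zero set of
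$r|_M$ has dimension at most $d-2$, so $r\neq0$ at some point of $\Lambda\cap M$. Hence
$\gamma$ spends an interval of time in the open set $\{r\ne0\}$, and $h=0$ on $\gamma$
during that interval. By analyticity in time, $\gamma\subset\{h=0\}$. This set has
measure zero and does not depend on $\gamma$.
\end{proof}

\end{document}
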